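\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Par}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\BigO}{\mathcal{O}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\step}[1]{\par\smallskip\noindent\emph{Step #1.}}

\newtheorem{theorem}{Theorem}[section]
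\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\title{Sharp finite-size bounds for the mutual information\\ in the sparse stochastic block model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the mutual information between a stochastic block model with $N$ nodes and bounded average degree and its two hidden communities, which may have any proportions and may be assortative or not. Dominguez and Mourrat showed that the limit per node, if it exists, is a critical value of an explicit functional. We prove that the extremal critical value gives the total mutual information up to an error $\BigO(\sqrt N)$ for all parameters, and up to a \emph{bounded} error for almost every value of the average degree. At every first-order phase transition the error is exactly of order $\sqrt N$, and we give an example in which such a transition occurs.
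\end{abstract}

\section{Introduction}

\subsection{Informal summary of the main results}

Each of $N$ individuals receives a label $\sigma_i^*\in\{-1,+1\}$. The labels are independent with common law $P^*$, where $P^*\{1\}=p\in(0,1)$, and we write $m:=2p-1$ for their mean. We encode a symmetric $2\times 2$ connectivity matrix by the function
\begin{equation}
Q(x,y):=c+b(x+y)+\Delta xy,\qquad x,y\in[-1,1].
\end{equation}
Our only assumptions are that this matrix has positive entries and rank two:
\begin{equation}
Q>0 \text{ on } [-1,1]^2\qquad\text{and}\qquad \gamma:=c\Delta-b^2\neq0.
\end{equation}
Given the labels and a parameter $t\ge0$, the graph $\mathbf G_N$ contains each edge $\{i,j\}$ independently with probability $tQ(\sigma_i^*,\sigma_j^*)/N$. The model of Dominguez and Mourrat \cite{DM} is the case $b=0$.

The main theorem of \cite{DM} assumes that the free energy of the model converges, and concludes that the limit is the value of a functional $\Par_{t,\mu}$ at some fixed point of a map $\Gamma_{t,\mu}$. We remove the assumption, select the fixed point, and find the order of the error. Let $\mathcal I(t)$ be the mutual information per node predicted by the fixed point at which the functional is largest; see \eqref{e.MI}. Our results say that
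\begin{equation}\label{e.informal}
N\mathcal I(t)-I(\mathbf G_N;\sigma^*)\quad\text{is}\quad
\begin{cases}
\BigO(\sqrt N)&\text{for every $t$, locally uniformly},\\
\BigO(1)&\text{at every regular $t$},\\
\text{positive and of order }\sqrt N&\text{if $\mathcal I$ is not differentiable at $t$}.
\end{cases}
\end{equation}
Regularity is a weak way of saying that no phase transition takes place at $t$. With at most one exception, every point at which $\mathcal I$ is twice differentiable is regular, and so almost every $t$ is.

Earlier work on the mutual information mostly concerns its leading order. Selecting the fixed point by its free energy is the prescription of the cavity method \cite{DKMZ}. For $b=0$, the limit was obtained in the disassortative case in \cite{AM,CKPZ,DM0}, where a certain quadratic form is non-negative. In the assortative case with $p=1/2$, it was obtained in \cite{YP}, following \cite{ACGP}, from the uniqueness of a non-trivial fixed point. We use neither a sign condition nor a uniqueness property.

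Information at constant order has been available in the phase where the graph is contiguous to an Erd\H{o}s--R\'enyi graph. There, the limit law of the likelihood ratio is known \cite{MNS,CEJKK,MSS}. The underlying second-moment arguments stop at the reconstruction threshold. We are not aware of an earlier bounded error estimate above this threshold, even for the disassortative or the symmetric model. For comparison, a recent bound for non-convex spin glasses is $N^{-1/4}$ per spin \cite{CCM}.

The proof has three parts. The first is a cavity computation, in the manner of \cite{ASS,CKPZ,DM}, whose error is quadratic in the posterior covariances. It rests on an integration by parts, which takes the place of the multioverlap concentration of \cite{BP}. The second is a deterministic inequality: an approximate fixed point can make the quadratic form above negative only by lowering the functional by a proportional amount. The third is an interpolation of Guerra's type \cite{Guerra} along which the \emph{number of nodes} also varies. The loss in the functional then compensates for the lack of a sign.

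Several tools are borrowed. The argument of Section~\ref{s.order} adapts spatial coupling from coding theory \cite{KRU,KYMP}. Monotonicity properties of Bethe functionals under channel degradation appear in \cite{KYMP} and \cite[Section~7]{HLM}. The cone technique of Section~\ref{s.cone} is that of \cite{Birkhoff,Liverani}. The last line of \eqref{e.informal} is an instance of the rounding of first-order transitions by disorder \cite{AW}.

\subsection{Precise statement of the main results}

Let $\M_+$ be the set of finite non-negative measures on $[-1,1]$, let $\Pr\subset\M_+$ be the set of probability measures, and let $\M_p\subset\Pr$ consist of those with mean $m$. Following \cite{DM0,DM}, we enrich the model with side information indexed by $\mu\in\M_+$.

An \emph{item} $\alpha$ is either a pair $\{i,j\}$ of nodes, in which case $Q_\alpha(\sigma):=Q(\sigma_i,\sigma_j)$, or a couple $(i,y)$ with $y\in[-1,1]$, in which case $Q_\alpha(\sigma):=Q(\sigma_i,y)$. Let $\pi$ be the measure that gives mass $t/N$ to each pair of distinct nodes and equals $\mu$ on $\{i\}\times[-1,1]$ for each $i$. Conditionally on $\sigma^*$, we observe a Poisson point process $\Pi$ with intensity $Q_\alpha(\sigma^*)\ud\pi(\alpha)$. The posterior law of $\sigma^*$ is the Gibbs measure $\la\cdot\ra$ with Hamiltonian
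\begin{equation}
H(\sigma):=\sum_{\alpha\in\Pi}\log Q_\alpha(\sigma)-\int Q_\alpha(\sigma)\ud\pi(\alpha),
\end{equation}
and the total and normalized free energies are
\begin{equation}
\Phi_N(t,\mu):=\E\log\int e^{H(\sigma)}\ud (P^*)^{\otimes N}(\sigma),\qquad \overline F_N(t,\mu):=\frac1N\Phi_N(t,\mu).
\end{equation}
When $b=0$, this agrees with the enriched free energy of \cite{DM} up to $\BigO(1/N)$, by Lemma~\ref{l.models}.

Consider the model with a single node and side information $h\in\M_+$. We denote its free energy by $\psi(h):=\Phi_1(0,h)$, and the law of its posterior mean by $T(h)\in\M_p$. Explicitly,
\begin{equation}\label{e.T}
T(h)=\mathrm{Law}\Big(\tanh\Big(\artanh m-\int(b+\Delta y)\ud h(y)+\sum_{(1,y)\in\Pi}\Lambda(y)\Big)\Big),
\quad \Lambda(y):=\frac12\log\frac{Q(1,y)}{Q(-1,y)}.
\end{equation}
With $g(z):=z\log z-z$, we set $B(a,a'):=\iint g(Q(x,y))\ud a(x)\ud a'(y)$ for signed measures $a,a'$. For $\nu\in\Pr$, we define
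\begin{equation}
\Gamma_{t,\mu}(\nu):=T(\mu+t\nu)\qquad\text{and}\qquad \Par_{t,\mu}(\nu):=\psi(\mu+t\nu)-\frac t2B(\nu,\nu).
\end{equation}
For $b=0$, these are the map and the functional of \cite{DM}.\footnote{We read the factor $e^{-\epsilon\overline m}$ in \cite[(1.6)]{DM} as $\exp(-\Delta\epsilon\int x\ud(\mu+t\nu))$, which is the form used in the proofs there.} Fixed points exist (Lemma~\ref{l.monotone}) and form a compact set, so we may define
\begin{equation}
f(t,\mu):=\max\big\{\Par_{t,\mu}(\nu)\mid \nu\in\M_p,\ \Gamma_{t,\mu}(\nu)=\nu\big\}.
\end{equation}
A \emph{maximizer} is a fixed point attaining this value. By Lemma~\ref{l.models}, the theorems below imply \eqref{e.informal} with
\begin{equation}\label{e.MI}
\mathcal I(t):=\frac t2B(P^*,P^*)-f(t,0).
\end{equation}

The first one strengthens \cite[Theorem~1.1]{DM} at every point.

\begin{theorem}\label{t.uniform}
For every $M<+\infty$ there is $C<+\infty$ such that, whenever $t+\mu[-1,1]\le M$ and $N\ge1$,
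\begin{equation}
|\overline F_N(t,\mu)-f(t,\mu)|\le \frac C{\sqrt N}.
\end{equation}
\end{theorem}

Let $t_c(\mu)$ be the supremum of the times at which the uninformative measure $\delta_m$ is a maximizer, with $t_c(\mu):=0$ if there are none. We call $t>0$ \emph{regular} for $\mu$ if $t\ne t_c(\mu)$ and
\begin{equation}\label{e.regular}
\limsup_{\lambda\to0}\frac{f(t+\lambda,\mu)+f(t-\lambda,\mu)-2f(t,\mu)}{\lambda^2}<+\infty.
\end{equation}

\begin{theorem}\label{t.regular}
For every $\mu\in\M_+$, Lebesgue-almost every $t>0$ is regular. If $t$ is regular for $\mu$, then there is a unique maximizer $\nu^*$ at $(t,\mu)$, and there is $C<+\infty$ such that for all $N\ge1$,
\begin{equation}
|\overline F_N(t,\mu)-\Par_{t,\mu}(\nu^*)|\le\frac CN.
\end{equation}
\end{theorem}

The choice $\mu=0$ is allowed, and no perturbation is added to the model. The next two results show that Theorem~\ref{t.regular} needs a hypothesis on $t$, and that the rate in Theorem~\ref{t.uniform} is optimal.

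\begin{theorem}\label{t.kink}
If $f(\cdot,\mu)$ is not differentiable at $t>0$, then
\begin{equation}
\liminf_{N\to+\infty}\sqrt N\big(\overline F_N(t,\mu)-f(t,\mu)\big)>0.
\end{equation}
\end{theorem}

\begin{proposition}\label{p.example}
Let $Q(x,y)=1+\frac{(x-m)(y-m)}{4(1-m^2)}$. If $p$ is small enough, then $0<t_c(0)<+\infty$ and $f(\cdot,0)$ is not differentiable at $t_c(0)$.
\end{proposition}

These results have some limitations. The constants come partly from compactness and are not explicit. At a non-regular point where $f(\cdot,\mu)$ is differentiable, we only obtain Theorem~\ref{t.uniform}. The example in Proposition~\ref{p.example} has $b\ne0$. Finally, Section~\ref{s.selection} makes essential use of the fact that there are two communities.

\subsection{Organization of the paper}

Section~\ref{s.regularity} collects derivative formulas. Section~\ref{s.concentration} bounds the correlations of the posterior, and Section~\ref{s.cavity} shows that these control the error in the cavity computation. Section~\ref{s.selection} is deterministic and studies the functional near its maximizers. The three theorems are proved in Section~\ref{s.corrections}, and Proposition~\ref{p.example} in Section~\ref{s.example}.

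\section{Regularity properties of the free energy}\label{s.regularity}

In this section we differentiate the free energy and the map $T$, and we compare the different versions of the model. Unless stated otherwise, the constant $C$ and those implicit in $\lesssim$, $\asymp$ and $\BigO$ depend only on $p$, $Q$ and an upper bound $M$ on $t+\mu[-1,1]$. We write $x_i:=\la\sigma_i\ra$, and $\Cov$ and $\Var$ always refer to $\la\cdot\ra$. The norm $\|\cdot\|_{C^k}$ is the largest supremum norm of a derivative of order between $0$ and $k$.

The model makes sense for any finite measure $\pi$ on items, loops $\{i,i\}$ included. Suppose that $\pi$ is increased by $\pi'$, and mark the new quantities with a prime. Set
\[
L:=\exp\Big(-\int Q_\alpha\ud\pi'(\alpha)\Big)\prod_{l\le k}Q_{\alpha_l}.
\]
Given the old data, the new points $\alpha_1,\dots,\alpha_k$ have density $\la L\ra$ with respect to $\sum_k\pi'^{\otimes k}/k!$, and they multiply the partition function by $\la L\ra$. Therefore, for any vector $O$ of functions of $\sigma$ and any bounded $\Theta$,
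\begin{equation}\label{e.series}
\Phi'-\Phi=\sum_{k\ge0}\frac1{k!}\int\E\la L\ra\log\la L\ra\ud\pi'^{\otimes k},
\qquad
\E\Theta(\la O\ra')=\sum_{k\ge0}\frac1{k!}\int\E\la L\ra\,\Theta\Big(\frac{\la OL\ra}{\la L\ra}\Big)\ud\pi'^{\otimes k}.
\end{equation}
Adding the single point $\alpha$ turns $x_i$ into $x_i^\alpha:=x_i+\Cov(\sigma_i,Q_\alpha)/\la Q_\alpha\ra$. The terms $k\le1$ in \eqref{e.series} give the derivatives in the direction $\pi'$:
\begin{align}
\partial_{\pi'}\Phi&=\int\E g(\la Q_\alpha\ra)\ud\pi'(\alpha),\label{e.dPhi}\\
\partial_{\pi'}\E\phi(x_i)&=\int\E\la Q_\alpha\ra\big(\phi(x_i^\alpha)-\phi(x_i)-\phi'(x_i)(x_i^\alpha-x_i)\big)\ud\pi'(\alpha).\label{e.dphi}
\end{align}
These expressions are continuous in $\pi$, so they remain valid for signed $\pi'$ along any segment of non-negative measures. We write $\partial_\eta$ for the derivative in $\mu$ in the direction $\eta$.

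\begin{lemma}\label{l.regularity}
The function $\overline F_N$ is Lipschitz in $t$, and in $\mu$ for the total variation norm, uniformly in $N$. For $s\ge0$ and $\eta\in\M_+$, the map $\lambda\mapsto\overline F_N(t+\lambda s,\mu+\lambda\eta)$ is convex. For $t>0$ and $|\lambda|\le t/2$,
\begin{equation}\label{e.rounding}
\overline F_N(t+\lambda,\mu)+\overline F_N(t-\lambda,\mu)-2\overline F_N(t,\mu)\lesssim\lambda^2\sqrt{N/t}.
\end{equation}
\end{lemma}

\begin{proof}
The first two claims, versions of which are in \cite[Section~2]{DM}, follow from \eqref{e.dPhi}: the function $g$ is convex, and $\la Q_\alpha\ra$ is a bounded martingale as data are added. For the last one, note that $\partial_t\overline F_N=\frac{N-1}{2N}\E g(\la Q(\sigma_1,\sigma_2)\ra)$. Since $g(z)=\sup_u(uz-e^u)$,
\[
\E g(\la Q(\sigma_1,\sigma_2)\ra)=\sup_u\E\big[u(\Pi)Q(\sigma_1^*,\sigma_2^*)-e^{u(\Pi)}\big],
\]
where $u$ ranges over the functions bounded by $\max|\log Q|$. This is a Lipschitz function of the law of $(\sigma^*,\Pi)$ in total variation. The relative entropy between these laws at times $t',t''\ge t/2$ is $\BigO(N(t'-t'')^2/t)$. By Pinsker's inequality, $\partial_t\overline F_N$ is Lipschitz on $[t/2,3t/2]$ with constant $\BigO(\sqrt{N/t})$.
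\end{proof}

We equip signed measures on $[-1,1]$ with the norm
\[
|a|:=\sup\Big\{\int\phi\ud a\ \Big|\ \|\phi\|_{C^6}\le1\Big\}.
\]
It metrizes weak convergence on the sets $\{h\in\M_+\mid h[-1,1]\le M\}$, which are compact. Let $\tau_\xi(y):=\tanh(\artanh\xi+\Lambda(y))$. This function extends smoothly to $(\xi,y)\in[-1,1]^2$, and $Q(\xi,y)\tau_\xi(y)$ is affine in $y$. For a single node, \eqref{e.dPhi} and \eqref{e.dphi} read $\partial_a\psi(h)=B(T(h),a)$ and
\begin{equation}\label{e.dT}
\partial_a\int\phi\ud T(h)=\iint Q(\xi,y)\big(\phi(\tau_\xi(y))-\phi(\xi)-\phi'(\xi)(\tau_\xi(y)-\xi)\big)\ud T(h)(\xi)\ud a(y).
\end{equation}
We will use the following consequences throughout:
\begin{equation}\label{e.basic}
|T(h)-T(h')|\lesssim|h-h'|,\qquad |B(a,a')|\lesssim|a||a'|,\qquad
\frac{\mathrm d}{\mathrm du}\Par_{t,\mu}(\rho+ua)\Big|_{u=0}=tB(\Gamma_{t,\mu}(\rho)-\rho,a).
\end{equation}
We measure how informative $h\in\M_+$ is by
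\[
\iota(h):=\int(b+\Delta y)^2\ud h(y).
\]
By \eqref{e.T}, we have $T(h)=\delta_m$ exactly when $\iota(h)=0$. Since $\gamma\ne0$, the function $b+\Delta y$ has at most one zero, so $\iota(\nu)>0$ for every $\nu\in\M_p\setminus\{\delta_m\}$.

\begin{lemma}\label{l.models}
For large $N$, we have $I(\mathbf G_N;\sigma^*)=\frac{Nt}2B(P^*,P^*)-\Phi_N(t,0)+\BigO(1)$. If $b=0$, the free energy in \cite[(1.22)]{DM} is $\overline F_N(t,\mu)+\BigO(1/N)$.
\end{lemma}

\begin{proof}
Let $G_\alpha$ be the indicator that the pair $\alpha$ is an edge. Then $I(\mathbf G_N;\sigma^*)=\E H^\circ(\sigma^*)-\E\log\int e^{H^\circ}\ud(P^*)^{\otimes N}$, where
\[
H^\circ:=\sum_\alpha\big(G_\alpha\log Q_\alpha+(1-G_\alpha)\log(1-tQ_\alpha/N)\big).
\]
Couple $G_\alpha$ with the multiplicity of $\alpha$ in $\Pi$ so that they differ by $\BigO(N^{-2})$ in $L^1$. Then $\E\max_\sigma|H^\circ-H|=\BigO(1)$. As $\E H(\sigma^*)=\frac{(N-1)t}2B(P^*,P^*)$, the first claim follows.

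The data in \cite{DM} are a Poisson family of Bernoulli trials. Given $\sigma^*$, the successes and the failures are independent Poisson processes with intensities $Q_\alpha(\sigma^*)\ud\tilde\pi$ and $(N-Q_\alpha(\sigma^*))\ud\tilde\pi$, where $\tilde\pi-\pi$ has total variation $\BigO(1)$. By \eqref{e.dPhi}, replacing $\pi$ by $\tilde\pi$ changes $\Phi_N$ by $\BigO(1)$. The Hamiltonian of \cite{DM} is then $H+X$, with
\[
X:=\sum_{\text{failures }\alpha}\log(1-Q_\alpha/N)+\int Q_\alpha\ud\tilde\pi.
\]
Uniformly in $\sigma$, both $\E[X(\sigma)\mid\sigma^*]$ and $\log\E[e^{X(\sigma)}\mid\sigma^*]=N^{-1}\int Q_\alpha(\sigma)Q_\alpha(\sigma^*)\ud\tilde\pi$ are $\BigO(1)$. Jensen's inequality, applied in each direction, gives $\E\log\la e^X\ra=\BigO(1)$.
\end{proof}

\section{Concentration through integration by parts}\label{s.concentration}

In this section we bound the correlations in a system with $n$ nodes and parameters $(t,h)$. Set
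\[
\dot\sigma_i:=\sigma_i-x_i,\qquad \rho:=\frac1n\sum_i\delta_{x_i},\qquad \dot\rho:=\frac1n\sum_i\dot\sigma_i\delta_{x_i},\qquad q:=\E(x_1-m)^2.
\]
We write $\bar z$ for the average of the coordinates of a vector $z$. Since the labels are independent,
\begin{equation}\label{e.mean}
\E\la(\bar\sigma-\bar x)^2\ra\le1/n.
\end{equation}
The error in the cavity computation will be
\begin{equation}\label{e.error}
\cE:=\frac1n+S+V,\qquad S:=\frac1{n^2}\sum_{i,j}\E\Cov(\sigma_i,\sigma_j)^2,\qquad
V:=\sup_{\|\phi\|_{C^1}\le1}\E\Big\la\Big(\int\phi\ud\dot\rho\Big)^2\Big\ra.
\end{equation}
The Cauchy--Schwarz inequality only gives $V\le\sqrt S$. The next lemma removes the square root. The second moment computed in its proof is that of a point process innovation, as in \cite{BMP}.

Let $\pi'\le\pi$, and let $\Pi'$ be the corresponding part of $\Pi$, obtained by independent thinning. Let $u_\alpha$ be a bounded function of $\alpha$, of $\Pi'$, of the remaining points, and of independent randomness. We write $u_\alpha^\beta$ for its value after the point $\beta$ is added to $\Pi'$.

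\begin{lemma}\label{l.ibp}
We have
\[
\E\Var\Big(\int u_\alpha Q_\alpha\ud\pi'(\alpha)\Big)\lesssim\E\int u_\alpha^2\ud\pi'(\alpha)+\E\iint|u_\alpha^\beta-u_\alpha|\,|u_\beta^\alpha-u_\beta|\ud\pi'(\alpha)\ud\pi'(\beta).
\]
\end{lemma}

\begin{proof}
Let $Y:=\sum_{\alpha\in\Pi'}u_\alpha(\Pi'-\delta_\alpha)-\int u_\alpha\la Q_\alpha\ra\ud\pi'$. We expand $Y^2$, apply the Mecke formula \cite[Chapter~4]{LP} conditionally on $\sigma^*$, and then average $\sigma^*$ over the posterior. Adding $\beta$ turns $\la Q_\alpha\ra$ into $\la Q_\alpha Q_\beta\ra/\la Q_\beta\ra$, so
\begin{align*}
\E Y^2&=\E\int u_\alpha^2\la Q_\alpha\ra+\E\iint\big(u_\alpha^\beta u_\beta^\alpha-2u_\alpha^\beta u_\beta\big)\la Q_\alpha Q_\beta\ra+\E\iint u_\alpha u_\beta\la Q_\alpha\ra\la Q_\beta\ra\\
&=\E\int u_\alpha^2\la Q_\alpha\ra+\E\iint(u_\alpha^\beta-u_\alpha)(u_\beta^\alpha-u_\beta)\la Q_\alpha Q_\beta\ra-\E\iint u_\alpha u_\beta\Cov(Q_\alpha,Q_\beta).
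\end{align*}
The claim follows from $\E Y^2\ge0$.
\end{proof}

We apply this first to the side information, and then to the edges.

\begin{lemma}\label{l.side}
If $\iota(h)>0$, and $\eta\in\M_+$ satisfies $\iota(\eta)>0$, then
\[
\cE\lesssim\frac1n\Big(1+\frac{\partial_\eta q}{\iota(\eta)}+\frac q{\iota(h)}\Big).
\]
\end{lemma}

\begin{proof}
For $\beta=(j,y)$ we have $|x_i^\beta-x_i|\asymp|b+\Delta y||\Cov(\sigma_i,\sigma_j)|$. Hence \eqref{e.dphi} gives $\partial_\eta q\asymp n\iota(\eta)S$. Let $\|\phi\|_{C^1}\le1$, and apply Lemma~\ref{l.ibp} to all the side information with $u_{(i,y)}:=(b+\Delta y)(\phi(x_i)-\phi(m))$. We obtain
\[
n^2\iota(h)^2\,\E\Big\la\Big(\int(\phi-\phi(m))\ud\dot\rho\Big)^2\Big\ra\lesssim n\iota(h)q+n^2\iota(h)^2S.
\]
The contribution of the constant $\phi(m)$ to $V$ is controlled by \eqref{e.mean}.
\end{proof}

\begin{lemma}\label{l.edges}
Let $0<\kappa\le t$, and let $\pi'$ give mass $\kappa/n$ to each pair of distinct nodes. Suppose that, using only the points outside $\Pi'$ and independent randomness, one can construct $z\in[-1,1]^n$ and $\hat\zeta\in\R$ such that
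\[
|b\bar z+\Delta\hat\zeta|\ge\kappa\qquad\text{and}\qquad\E\big(n^{-1}z\cdot\sigma^*-\hat\zeta\big)^2\le\epsilon.
\]
Then $\cE\lesssim n^{-1}(1+\partial_tq)+\epsilon$, with a constant that also depends on $\kappa$.
\end{lemma}

\begin{proof}
Let $S':=n^{-3}\sum_l\sum_{i\ne j}\E\Cov(\sigma_l,Q(\sigma_i,\sigma_j))^2$. By \eqref{e.dphi}, $\partial_tq\asymp nS'$. We have
\begin{equation}\label{e.reference}
\frac1n\sum_{j\ne i}z_jQ(\sigma_i,\sigma_j)=c\bar z+b\hat\zeta+(b\bar z+\Delta\hat\zeta)\sigma_i+\BigO\big(|n^{-1}z\cdot\sigma-\hat\zeta|+n^{-1}\big),
\end{equation}
and the remainder has second moment $\BigO(\epsilon+1/n)$ under $\E\la\cdot\ra$. Taking the covariance with $\sigma_l$, squaring and averaging yields $S\lesssim S'+\epsilon+1/n$.

Now use Lemma~\ref{l.ibp} with $u_{\{i,j\}}:=\phi(x_i)z_j+\phi(x_j)z_i$. The integral $\int u_\alpha Q_\alpha\ud\pi'$ is the sum over $i$ of $\kappa\phi(x_i)$ times the left side of \eqref{e.reference}. By the Cauchy--Schwarz inequality, the bound in that lemma is $\BigO(n+n^2S')$. Thus $V\lesssim1/n+S'+\epsilon$.
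\end{proof}

\section{Cavity computation}\label{s.cavity}

In this section we express the variations of the free energy, in the size and in the parameters, through a single random measure. Given $n\ge3$ and $(s,h)$, the \emph{cavity system} is the system with $n-2$ nodes and parameters $(s\frac{n-2}{n+1},h)$. Each of its pairs has mass $s/(n+1)$.

\begin{proposition}\label{p.cavity}
Let $\rho$ and $\cE$ be associated with the cavity system. For $n'\in\{n,n+1\}$ and $\nu\in\Pr$,
\begin{gather}
\Phi_{n+1}(s,h)-\Phi_n(s,h)=\E\Par_{s,h}(\rho)+\BigO(\cE),\label{e.cav1}\\
\frac1{n'}\partial_t\Phi_{n'}(s,h)=\frac12\E B(\rho,\rho)+\BigO(\cE),\qquad
\frac1{n'}\partial_\nu\Phi_{n'}(s,h)=\E B(\rho,\nu)+\BigO(\cE),\label{e.cav2}\\
\E|\Gamma_{s,h}(\rho)-\rho|^2\lesssim\cE.\label{e.cav3}
\end{gather}
\end{proposition}

We will twice use the following fact about a random signed measure $a$:
\begin{equation}\label{e.fourier}
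\E\sup_{\|\phi\|_{C^{k+1}}\le1}\Big(\int\phi\ud a\Big)^2\le C_k\sup_{\|\phi\|_{C^k}\le1}\E\Big(\int\phi\ud a\Big)^2.
\end{equation}
To see it, extend $\phi$ to a $2\pi$-periodic function with comparable norm. Parseval's identity and the Cauchy--Schwarz inequality bound the supremum on the left by $C_k\sum_{j\in\mathbb Z}(1+|j|)^{-2k-2}|\int e^{\mathrm ijx}\ud a|^2$, and it remains to take expectations.

\begin{lemma}\label{l.factor}
Let $W:[-1,1]^k\times[-1,1]\to\R^J$ be affine in each of its first $k$ variables, and let $\Psi$ be a real function on a convex set containing the range of $W$. Suppose that $\|W\|_{C^5},\|\Psi\|_{C^5}\le R$, with $R\ge2$. If $\mathbf i=(i_1,\dots,i_k)$ are independent uniform nodes, then for an absolute constant $C$,
\[
\big|\E\Psi(\la W(\sigma_{\mathbf i},\bar\sigma)\ra)-\E\Psi(W(x_{\mathbf i},\bar x))\big|\le(2^kJR)^C\,\cE.
\]
\end{lemma}

\begin{proof}
In this proof, $\lesssim$ and $\BigO$ hide factors $(2^kJR)^C$. Expanding in the first $k$ variables gives $\la W(\sigma_{\mathbf i},\bar\sigma)\ra-W(x_{\mathbf i},\bar x)=\sum_{I\subset\{1,\dots,k\}}Y_I$, where
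\[
Y_I:=\Big\la\big(\partial_IW(x_{\mathbf i},\bar\sigma)-\mathbf 1_{|I|\le1}\,\partial_IW(x_{\mathbf i},\bar x)\big)\prod_{l\in I}\dot\sigma_{i_l}\Big\ra.
\]
By Taylor's formula, it suffices to bound $\E|Y_I|^2$ and $|\E\nabla\Psi(W(x_{\mathbf i},\bar x))\cdot Y_I|$ by $\BigO(\cE)$.

If $|I|\ge2$, then with two replicas,
\[
\E\Big\la\prod_{l\in I}\dot\sigma_{i_l}\Big\ra^2=\E\big\la(\dot\sigma^1\cdot\dot\sigma^2/n)^{|I|}\big\ra\le4^{|I|}S.
\]
Together with \eqref{e.mean}, this gives $\E|Y_I|^2\lesssim\cE$ for all $I$.

For the linear term, let $\|\dot\rho\|_*$ be the norm dual to $C^2$. By \eqref{e.fourier}, $\E\la\|\dot\rho\|_*^2\ra\lesssim V$. Averaging over $\mathbf i$ integrates the variables in $I$ against $\dot\rho$ and the others against $\rho$. If $|I|\ge2$, we bound two of these integrations by $\|\dot\rho\|_*$, which uses four derivatives of $\nabla\Psi$. We bound the others by the total variation, which is at most $2$. If $|I|=1$, we obtain $\BigO(\E\la|\bar\sigma-\bar x|\,\|\dot\rho\|_*\ra)$. Finally, $|Y_\emptyset|\lesssim\la(\bar\sigma-\bar x)^2\ra$.
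\end{proof}

\begin{proof}[Proof of Proposition~\ref{p.cavity}]
We first derive a replacement rule, and then apply it to each quantity.
\step{1: the replacement rule}
The system with $n'$ nodes and parameters $(s,h)$ is obtained from the cavity system by adding two or three new nodes and a measure $\pi'$ of bounded mass. We use \eqref{e.series}, where $\la\cdot\ra$ also integrates the new spins against $P^*$. Up to $\BigO(1/n)$ in total variation, $\pi'$ consists of
\begin{itemize}[nosep]
\item the measure $h$ at each new node;
\item mass $s/(n-2)$ on each pair made of a new node and an old node;
\item if $n'=n$, mass $s/(2(n-2)^2)$ on each ordered pair of old nodes, loops included.
\end{itemize}
For this idealized measure, the old nodes in $\alpha_1,\dots,\alpha_k$ are independent and uniform. Moreover, with $\bar\sigma$ the average of the old spins,
\[
\int Q_\alpha\ud\pi'=\sum_{i\text{ new}}\Big(\int Q(\sigma_i,y)\ud h(y)+sQ(\sigma_i,\bar\sigma)\Big)+\mathbf 1_{n'=n}\,\frac s2Q(\bar\sigma,\bar\sigma).
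\]
Let $O$ have $J$ components. We allow each of them to be a new spin, or $\bar\sigma$, or one of $\sigma_i$ and $Q(\sigma_i,\sigma_j)$ at freshly sampled uniform old nodes. Let $\|\Theta\|_{C^5}\le1$.

Lemma~\ref{l.factor} applies to the $k$-th term of each series in \eqref{e.series}. We take for $W$ the integral of $(L,OL)$ over the new spins, and for $\Psi(w_0,w)$ the function $w_0\log w_0$ or $w_0\Theta(w/w_0)$. Since $C^{-k-1}\le L\le C^{k+1}$, we can take $R=C^{k+J}$. The resulting error is at most $C^{k+J}\cE/k!$, and the error from idealizing $\pi'$ is at most $C^{k+J}/(k!\,n)$.

Summing over $k$ gives the following rule. \emph{Up to an error $C^J\cE$, each occurrence of an old spin may be replaced by an independent sample from $\rho$, and $\bar\sigma$ by $\bar x$.}

After this replacement, $L$ factorizes. Conditionally on $\rho$, the new nodes are independent copies of the single-node model with side information $h+s\rho$. Each of them contributes $\psi(h+s\rho)$ to the free energy and has a posterior mean with law $\Gamma_{s,h}(\rho)$. If $n'=n$, the pairs of old nodes form a Poisson process with intensity $\frac s2Q\ud\rho^{\otimes2}$, which contributes $\frac s2B(\rho,\rho)$. The old observables become $\bar x$, $x_i$ and $Q(x_i,x_j)$.
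\step{2: the free energy and its derivatives}
Up to $\BigO(\cE)$, the quantities $\Phi_{n+1}$ and $\Phi_n$ exceed the free energy of the cavity system by $3\E\psi(h+s\rho)$ and by $2\E\psi(h+s\rho)+\frac s2\E B(\rho,\rho)$, respectively. This proves \eqref{e.cav1}. For \eqref{e.cav2}, restrict \eqref{e.dPhi} to old nodes, at a cost $\BigO(1/n)$ after normalization, and apply the rule.
\step{3: the fixed point equation}
Let $\|\phi\|_{C^5}\le1$ and $G(\rho):=\int\phi\ud\Gamma_{s,h}(\rho)$. By \eqref{e.series} for a single node,
\[
G(\rho)=\sum_{j\ge0}\frac1{j!}\int\Theta_j\Big(y_1,\dots,y_j,\int y\ud\rho\Big)\ud\rho^{\otimes j},\qquad\|\Theta_j\|_{C^5}\le C^{j+1}.
\]
In the system with $n$ nodes, let $x_i'$ be the posterior means, and let $\rho'$ be their empirical measure over the old nodes. The expansion of $G$ shows that the rule applies, term by term and with summable errors, to
\[
X_{ij}:=\E\big(\phi(x_i')-G(\rho')\big)\big(\phi(x_j')-G(\rho')\big).
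\]
If $i$ and $j$ are the two new nodes, the rule gives $X_{ij}=\BigO(\cE)$. If they are averaged over the old nodes, it gives $\E(\int\phi\ud\rho-G(\rho))^2+\BigO(\cE)$. Including the new nodes in $\rho'$ changes $G(\rho')$ by $\BigO(1/n)$, so by exchangeability the two answers agree up to $\BigO(1/n)$. Now \eqref{e.cav3} follows from \eqref{e.fourier}.
\end{proof}

\section{Critical point selection}\label{s.selection}

In this section we prove the two deterministic results that replace the convexity assumption. They are stated in terms of
\begin{equation}
\gap_{t,\mu}(\rho):=f(t,\mu)-\Par_{t,\mu}(\rho)+C_*|\Gamma_{t,\mu}(\rho)-\rho|^2,\qquad\rho\in\Pr.
\end{equation}

\begin{proposition}\label{p.gap}
The function $f$ is continuous. For every $M$ there are $C_*,C<+\infty$ such that, if $t+\mu[-1,1]\le M$, if $\nu$ is a maximizer at $(t,\mu)$, and if $\rho\in\Pr$, then
\begin{equation}\label{e.gap}
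\gap_{t,\mu}(\rho)\ge|\Gamma_{t,\mu}(\rho)-\rho|^2\quad\text{and}\quad B(\rho-\nu,\rho-\nu)\ge C^{-1}|\rho-\nu|^2-C\gap_{t,\mu}(\rho).
\end{equation}
\end{proposition}

Increasing $C_*$ changes the gap by a bounded factor, so we may always take $M$ large enough to cover all the parameters under discussion. Given a maximizer $\nu$ at $(t,\mu)$, a subscript $r\in[0,1]$ refers to the point $(rt,\mu+(1-r)t\nu)$ on the \emph{characteristic line} of $\nu$. The measure $\nu$ is a fixed point of every $\Gamma_r$.

\begin{proposition}\label{p.line}
Let $\nu$ be a maximizer at $(t,\mu)$, with $t>0$. Then $\nu$ is a maximizer at every point of its characteristic line. Moreover, for all $r\in[0,1]$ and $\rho\in\Pr$,
\begin{equation}\label{e.coercive}
\gap_r(\rho)\gtrsim(1-r)|\rho-\nu|^2,\qquad\text{and}\qquad\gap_r(\rho)\gtrsim|\rho-\nu|^2\ \text{ if $t$ is regular},
\end{equation}
with constants that may depend on $(t,\mu,\nu)$.
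\end{proposition}

We drop the subscripts $t,\mu$ when no confusion can arise.

\subsection{An invariant cone}\label{s.cone}

For a signed measure $a$, let $U_a(y):=\int(x-y)_+\ud a(x)$. Let $\M_0$ be the space of signed measures with zero mass and zero mean. For $a\in\M_0$, we set
\[
[v,a]:=\int_{-1}^1v(y)U_a(y)\ud y\qquad\text{and}\qquad\ell(a):=[1,a],
\]
so that $\int\phi\ud a=[\phi'',a]$. The cone $\cK:=\{a\in\M_0\mid U_a\ge0\}$ defines the convex order $\preceq$ on $\M_p$. The least element is $\delta_m$ and the greatest is $P^*$. Any two elements have a supremum $\nu\vee\nu'$, characterized by $U_{\nu\vee\nu'}=\max(U_\nu,U_{\nu'})$.

We differentiate the integrand in \eqref{e.dT} twice in $y$, using that $Q$ and $Q\tau_\xi$ are affine in $y$ and that $\tau_\xi'=\gamma(1-\xi^2)/Q^2$. For $\rho,\rho'\in\M_p$, this gives
\begin{equation}\label{e.linear}
[v,\Gamma\rho'-\Gamma\rho]=t[\cL_\zeta v,\rho'-\rho],\qquad
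\cL_\zeta v(y):=\int\frac{\gamma^2(1-\xi^2)^2}{Q(\xi,y)^3}\,v(\tau_\xi(y))\ud\zeta(\xi),
\end{equation}
where $\zeta:=\int_0^1\Gamma(\rho+u(\rho'-\rho))\ud u$ is a probability measure on $(-1,1)$. By iteration,
\begin{equation}\label{e.iterate}
[v,\Gamma^j\rho'-\Gamma^j\rho]=t^j[\cL^{(j)}v,\rho'-\rho],\qquad\cL^{(j)}:=\cL_{\zeta_1}\cdots\cL_{\zeta_j}.
\end{equation}
Suppose that the parameters converge, and that $\rho$ and $\rho'$ tend to a fixed point $\nu$ of the limiting map. Then each $\zeta_i$ tends to $\nu$. For fixed $j$, it follows that $\cL^{(j)}v\to\cL_\nu^jv$ in supremum norm, uniformly over $\|v\|_{C^1}\le1$.

The cone $\cK$ has empty interior, so we enlarge it. The derivative $\Lambda'(y)=\gamma/(Q(1,y)Q(-1,y))$ does not vanish. Let $\sD v:=v'/\Lambda'$ and, for a constant $A\ge1$,
\[
\cV:=\{v\in C^4\mid |\sD^jv|\le A^jv\text{ for }0\le j\le4\},\qquad
\cC:=\{a\in\M_0\mid[v,a]\ge0\text{ for all }v\in\cV\}.
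\]
These are convex cones, and $\cK\subset\cC$. We write $\pm\cC$ for $\cC\cup(-\cC)$.

\begin{lemma}\label{l.cone}
For $A$ large enough, there are $C_0\ge1$ and $\theta\in(0,1)$ such that the following hold.
\begin{enumerate}[label=(\alph*),nosep]
\item If $v\in\cV$, then $\|v\|_{C^4}\le C_0\min v$. If $\|v\|_{C^4}\le1$, then $C_0\pm v\in\cV$.
\item If $v\in\cV$ and $w\in\cV\setminus\{0\}$, then $\cL_\zeta v-\theta\frac{\cL_\zeta v(0)}{w(0)}w\in\cV$ for every $\zeta$.
\item If $a,a'\in\cC$ and $h\in\M_+$, then $|a|\asymp\ell(a)$, $B(a,a')\gtrsim|a||a'|$ and $B(h,a)\gtrsim\iota(h)|a|$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first claim in (a) is Gr\"onwall's lemma. The second is clear, and holds with a constant independent of $A\ge1$. It implies that $|a|\asymp\ell(a)$ on $\cC$.

For (b), we have $\sD(v\circ\tau_\xi)=(\varkappa\,\sD v)\circ\tau_\xi$ with $\varkappa(y):=(1-y^2)\Lambda'(y)$. Denoting the entries of the matrix by $Q_{\pm\pm}$, we have
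\[
4\gamma=Q_{++}Q_{--}-Q_{+-}^2\quad\text{and}\quad4Q(1,y)Q(-1,y)\ge(1-y^2)(Q_{++}Q_{--}+Q_{+-}^2).
\]
Therefore $\varkappa_0:=\max|\varkappa|<1$. For $v\in\cV$ and $1\le j\le4$, the Leibniz rule gives
\[
|\sD^j\cL_\zeta v|\le(\varkappa_0A^j+CA^{j-1})\cL_\zeta v\le\tfrac{1+\varkappa_0}2A^j\cL_\zeta v,
\]
provided $A$ is large; here $C$ does not depend on $A$. The function subtracted in (b) belongs to $\cV$ and is at most $\theta C_0^2\cL_\zeta v$. So (b) holds as soon as $4\theta C_0^2\le1-\varkappa_0$.

For (c), we compute
\[
\partial_x^2\,g(Q(x,y))=\frac{(b+\Delta y)^2}{Q(x,y)},\qquad k(x,y):=\partial_x^2\partial_y^2\,g(Q(x,y))=\frac{2\gamma^2}{Q(x,y)^3}.
\]
Let $2k_0>0$ be a lower bound for $k$ and for $1/Q$. If $A$ is large, then $k(\cdot,y)-k_0$ and $1/Q(\cdot,y)-k_0$ lie in $\cV$ for all $y$. This gives $B(h,a)\ge k_0\iota(h)\ell(a)$. It also shows that $v_a(y):=[k(\cdot,y),a]\ge k_0\ell(a)$. By the second claim in (a), $|\sD^jv_a|\le C\ell(a)$ with $C$ independent of $A$. Hence $v_a-k_0\ell(a)/2\in\cV$ for $A$ large, and $B(a,a')=[v_a,a']\ge k_0\ell(a)\ell(a')/2$.
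\end{proof}

We fix such an $A$. By \eqref{e.linear} and (b), the map $\Gamma$ preserves the orders defined by $\cK$ and by $\cC$. By (a),
\begin{equation}\label{e.interior}
C_0^{-1}v(0)\ell(a)\le[v,a]\le C_0v(0)\ell(a)\qquad\text{for } v\in\cV,\ a\in\cK.
\end{equation}
In particular, $\cK\setminus\{0\}$ lies in the interior of $\cC$ relative to $\M_0$.

\begin{lemma}\label{l.split}
Let $\rho,\rho'\in\M_p$ and $j\ge1$. Then either $a:=\Gamma^j\rho'-\Gamma^j\rho$ belongs to $\pm\cC$, or
\[
|a|\lesssim(1-\theta)^j\,t^j\cL^{(j)}1(0)\,|\rho'-\rho|.
\]
\end{lemma}

\begin{proof}
If $a\notin\pm\cC$, there is $w\in\cV\setminus\{0\}$ with $[w,a]=0$. Fix $v\in\cV\setminus\{0\}$, and scale $w$ so that $\cL_{\zeta_j}v(0)=\cL_{\zeta_j}w(0)$. In this proof, inequalities between functions refer to the order defined by $\cV$. By Lemma~\ref{l.cone}(b), $\theta\cL_{\zeta_j}w\le\cL_{\zeta_j}v\le\theta^{-1}\cL_{\zeta_j}w$.

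Suppose that $\lambda_-\tilde w\le\tilde v\le\lambda_+\tilde w$. We apply (b) to $\tilde v-\lambda_-\tilde w$ and to $\lambda_+\tilde w-\tilde v$, comparing both with $\cL_\zeta\tilde w$. This gives the same relation between $\cL_\zeta\tilde v$ and $\cL_\zeta\tilde w$, for a subinterval of $[\lambda_-,\lambda_+]$ that is shorter by the factor $1-\theta$. By induction, there is $\lambda\ge\theta$ with
\[
0\le\cL^{(j)}(v-\lambda w)\le C(1-\theta)^j\cL^{(j)}v.
\]
Since $[v,a]=[v-\lambda w,a]$, we deduce from \eqref{e.iterate} and Lemma~\ref{l.cone}(a) that
\[
|[v,a]|\lesssim(1-\theta)^jt^j\cL^{(j)}1(0)\,\|v\|_{C^0}|\rho'-\rho|.
\]
Every function in the unit ball of $C^4$ is a difference of two bounded elements of $\cV$, so the claim follows.
\end{proof}

\begin{lemma}\label{l.monotone}
Let $\rho\in\M_p$ be such that $e:=\Gamma\rho-\rho\in\pm\cC$, for instance $\rho=\delta_m$. Then $\Gamma^j\rho$ converges to a fixed point, and $\Par(\rho)+\frac t2B(e,e)\le f$.
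\end{lemma}

\begin{proof}
Suppose that $e\in\cC$; the other case is symmetric. With $\rho_u:=\rho+ue$, we have $\Gamma\rho_u-\rho_u=(1-u)e+(\Gamma\rho_u-\Gamma\rho)$, and the last term is in $\cC$. By \eqref{e.basic} and Lemma~\ref{l.cone}(c), $\Par(\Gamma\rho)\ge\Par(\rho)+\frac t2B(e,e)$. All later increments of the sequence $\Gamma^j\rho$ are in $\cC$, so $\Par$ does not decrease along it. The increments are summable because $|\cdot|\asymp\ell$ on $\cC$.
\end{proof}

\begin{lemma}\label{l.stable}
If $\nu$ is a maximizer, then $t^j\cL_\nu^j1(0)\le2C_0^3$ for all $j\ge1$.
\end{lemma}

\begin{proof}
Suppose that the bound fails for $j=J$. For small $\epsilon>0$, let $d_j:=\Gamma^j(\nu+\epsilon(P^*-\nu))-\nu\in\cK$. We have $\ell(d_j)=\BigO(\epsilon)$ for $j\le J$, and $\ell(d_0)\asymp\epsilon$ because $\nu\ne P^*$. By \eqref{e.iterate} and \eqref{e.interior}, $\ell(d_J)\ge2C_0^2\ell(d_0)$ for small $\epsilon$. Using \eqref{e.interior} again, $[v,d_J-d_0]\ge v(0)\ell(d_0)$ for all $v\in\cV$.

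Let $d:=J^{-1}\sum_{j<J}d_j$. By \eqref{e.linear}, we have $[v,d_{j+1}]=t[\cL_\nu v,d_j]+o(\epsilon)v(0)$, and the analogous expansion holds at $\nu+ud$. Uniformly over $u\in(0,1]$ and $v\in\cV$, we thus have
\[
[v,\Gamma(\nu+ud)-(\nu+ud)]=\frac uJ[v,d_J-d_0]+u\,o(\epsilon)v(0).
\]
For small $\epsilon$, the measure on the left is therefore in $\cC\setminus\{0\}$. By \eqref{e.basic}, $\Par(\nu+d)>\Par(\nu)=f$, which contradicts Lemma~\ref{l.monotone}.
\end{proof}

\subsection{Comparison of maximizers}\label{s.order}

\begin{lemma}\label{l.order}
Any two maximizers $\nu_1,\nu_2$ at the same point $(t,\mu)$ are comparable for $\preceq$.
\end{lemma}

\begin{proof}
We may assume that $t>0$. We show that $\nu_1\vee\nu_2$ is a fixed point, by joining $\delta_m$ to $\nu_1$ through a slowly varying profile. We then show that it equals $\nu_1$ or $\nu_2$.
\step{1: a summation identity}
A \emph{profile} is a $\preceq$-non-decreasing sequence $(\rho_i)_{i\in\mathbb Z}$ in $\M_p$ that takes constant values $\rho_\pm$ near $\pm\infty$. Fix a large integer $n$, and let $\xi$ be uniform on $\{-n,\dots,n\}$. Set $\hat\rho_i:=\E\rho_{i+\xi}$ and $\nabla\rho_i:=\rho_{i+1}-\rho_i$. We claim that
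\begin{equation}\label{e.telescope}
\Par(\rho_+)-\Par(\rho_-)=t\sum_iB(\Gamma\hat\rho_i-\rho_i,\nabla\hat\rho_i)+\BigO(1/n).
\end{equation}
By monotonicity, $\sum_i|\nabla\rho_i|$ and $\sum_i|\nabla\hat\rho_i|$ are $\BigO(1)$, while $|\nabla\hat\rho_i|\lesssim1/n$. Hence
\[
t\sum_iB(\Gamma\hat\rho_i,\nabla\hat\rho_i)=\psi(\mu+t\rho_+)-\psi(\mu+t\rho_-)+\BigO(1/n).
\]
Moreover,
\[
\sum_iB(\rho_i,\nabla\hat\rho_i)=B(\rho_-,\rho_+-\rho_-)+\sum_{j,k}\P\{\xi>j-k\}B(\nabla\rho_j,\nabla\rho_k).
\]
Symmetrizing in $(j,k)$ replaces the probability by $\frac12+\BigO(1/n)$. The right side is thus $\frac12B(\rho_+,\rho_+)-\frac12B(\rho_-,\rho_-)+\BigO(1/n)$, which proves \eqref{e.telescope}.
\step{2: a profile from $\delta_m$ to $\nu_1$}
Let $K:=2n^2$. There is a profile with $\rho_i=\delta_m$ for $i\le0$, with $\rho_i=\nu_1$ for $i\ge K$, and with $\rho_i=\Gamma\hat\rho_i$ in between. Indeed, we can iterate the last equation starting from $\delta_m$; the iterates increase and remain profiles.

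Let $e_i:=\nu_1-\Gamma\hat\rho_i\in\cK$ for $i\ge K$, and $e_i:=0$ otherwise. For $i\ge K$, the numbers $\ell(e_i)$ decrease to zero. We now show that $\ell(e_K)\to0$ as $n\to+\infty$.

By the pigeonhole principle, some $k\in[n,K-n]$ satisfies $\ell(\rho_{k+n}-\rho_{k-n})\lesssim1/n$. Then $|\Gamma\rho_k-\rho_k|\lesssim1/n$, so by compactness $\Par(\rho_k)\le f+o(1)$. The profile $\rho'_i:=\rho_{\max(i,k)}$ satisfies $|\Gamma\hat\rho_i'-\rho_i'+e_i|\lesssim1/n$ for all $i$, and $\hat\rho_i'=\hat\rho_i$ for $i\ge K$. Since $\Par(\nu_1)=f$, the identity \eqref{e.telescope} for $\rho'$ gives
\[
\sum_{i\ge K}B(e_i,\nabla\hat\rho_i)\le o(1).
\]
For $i\ge K$, we have $\ell(e_i)-\ell(e_{i+1})\lesssim\ell(\nabla\hat\rho_i)$ because $\Gamma$ is Lipschitz. Lemma~\ref{l.cone}(c) then yields $B(e_i,\nabla\hat\rho_i)\gtrsim\ell(e_i)^2-\ell(e_{i+1})^2$. Summing gives $\ell(e_K)\to0$.
\step{3: the supremum is a fixed point}
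The profile $\rho_i'':=\rho_i\vee\nu_2$ goes from $\nu_2$ to $\nu:=\nu_1\vee\nu_2$. The measure $\Gamma\hat\rho_i''$ dominates both $\Gamma\hat\rho_i$ and $\nu_2$, and $\Gamma\hat\rho_i-\rho_i+e_i\in\cK$ for every $i$. Hence $\Gamma\hat\rho_i''-\rho_i''+e_i\in\cK$. By \eqref{e.telescope},
\[
\Par(\nu)-\Par(\nu_2)\ge-C\ell(e_K)-C/n.
\]
Letting $n\to+\infty$ gives $\Par(\nu)\ge f$. Since $\Gamma\nu\succeq\nu$, Lemma~\ref{l.monotone} forces $\Gamma\nu=\nu$.
\step{4: irreducibility}
The open sets $O_l:=\{U_{\nu-\nu_l}>0\}$, for $l\in\{1,2\}$, are disjoint. If $\nu_1$ and $\nu_2$ are not comparable, then both sets are non-empty, and $\nu\ne\delta_m$.

Apply \eqref{e.linear} to the fixed points $\nu_l$ and $\nu$, with $v\ge0$ vanishing on $O_l$. The left side is zero, and the support of the corresponding measure $\zeta$ contains that of $\nu$. Therefore $\tau_\xi(O_l)\subset\overline{O_l}$ for all $\xi\in(-1,1)\cap\supp\nu$. The set $\overline{O_1}\cap\overline{O_2}$ has empty interior, so the open sets $\tau_\xi(O_1)$ and $\tau_{\xi'}(O_2)$ are disjoint for all such $\xi,\xi'$. With $\Sigma:=\artanh((-1,1)\cap\supp\nu)$, this means that $\Sigma-\Sigma$ misses the open set $\Lambda(O_2)-\Lambda(O_1)$.

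On the other hand, \eqref{e.T} and $\Gamma\nu=\nu$ give $\Sigma+\Lambda(\supp\nu)\subset\Sigma$. As $\Lambda$ is injective, $\Lambda(\supp\nu)$ has a non-zero element, so $\Sigma$ is infinite. Then $\Lambda(\supp\nu)$ is infinite and bounded, and it generates a dense subgroup of $\R$. This subgroup is contained in $\Sigma-\Sigma$, a contradiction.
\end{proof}

\subsection{Lower bounds on the gap}

\begin{lemma}\label{l.local}
Let $\nu_0$ be a maximizer at $(t_0,\mu_0)$. For $(t,\mu,\rho)$ near $(t_0,\mu_0,\nu_0)$, and for any fixed point $\nu$ of $\Gamma_{t,\mu}$ near $\nu_0$, we have, with $e:=\Gamma_{t,\mu}\rho-\rho$,
\[
\Par_{t,\mu}(\rho)\le f(t,\mu)+C|e|^2\qquad\text{and}\qquad\dist(\rho-\nu,\pm\cC)\le C|e|.
\]
The first inequality does not require such a $\nu$ to exist.
\end{lemma}

\begin{proof}
By \eqref{e.basic}, replacing $\rho$ by $\Gamma\rho$ changes $\Par$ by $\BigO(|e|^2)$ and multiplies $|e|$ by at most $C$. We may thus assume that $\rho\in\M_p$. By Lemmas~\ref{l.split} and~\ref{l.stable} and continuity, there are an integer $J$ and a neighborhood of $(t_0,\mu_0,\nu_0)$ in which
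\begin{equation}\label{e.dichotomy}
\Gamma^J\rho'-\Gamma^J\rho\in\pm\cC\qquad\text{or}\qquad|\Gamma^J\rho'-\Gamma^J\rho|\le\tfrac12|\rho'-\rho|.
\end{equation}
Taking $\rho'=\nu$ and using $|\Gamma^J\rho-\rho|\lesssim|e|$ gives the second inequality.

For the first, let $\rho_i:=\Gamma^{iJ}\rho$ and $e_i:=\Gamma\rho_i-\rho_i$. We have $|\rho_{i+1}-\rho_i|\lesssim|e_i|$ and $|\Par(\rho_{i+1})-\Par(\rho_i)|\lesssim|e_i|^2$. Apply \eqref{e.dichotomy} to $\rho_i$ and $\Gamma\rho_i$. Before the first index $i$ with $e_i\in\pm\cC$, we get $|e_i|\le2^{-i}|e|$ by induction, and the iterates stay in the neighborhood if we start close enough. If this index exists, we conclude with Lemma~\ref{l.monotone}. If not, $\rho_i$ converges to a fixed point, at which $\Par\le f$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p.gap}]
The function $f$ is upper semicontinuous by compactness. It is lower semicontinuous by Lemma~\ref{l.local} with $\rho=\nu_0$. We claim that, for $C_*$ large,
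\begin{equation}\label{e.dist}
\gap_{t,\mu}(\rho)\ge|\Gamma_{t,\mu}\rho-\rho|^2+C_*^{-1}\dist(\rho-\nu,\pm\cC)^2.
\end{equation}
Otherwise, for each integer $k$ the bound with $C_*=k$ fails at some $(t_k,\mu_k,\nu_k,\rho_k)$. We may assume that these converge to $(t,\mu,\nu,\rho)$. The failure implies that $e_k:=\Gamma_{t_k,\mu_k}\rho_k-\rho_k$ tends to zero and that $\Par_{t,\mu}(\rho)\ge f(t,\mu)$. So $\nu$ and $\rho$ are both maximizers at $(t,\mu)$.

Lemma~\ref{l.local} at $\rho$ gives $f(t_k,\mu_k)-\Par_{t_k,\mu_k}(\rho_k)\ge-C|e_k|^2$. We also have $\dist(\rho_k-\nu_k,\pm\cC)\le C|e_k|$ for large $k$. If $\rho=\nu$, this is Lemma~\ref{l.local}. If $\rho\ne\nu$, then $\rho-\nu$ is interior to $\pm\cC$ by Lemma~\ref{l.order} and \eqref{e.interior}, so $\rho_k+e_k-\nu_k\in\pm\cC$ eventually. These two bounds contradict the choice of the sequence for large $k$.

Finally, \eqref{e.gap} follows from \eqref{e.dist}, since $B$ is bounded and $B(a,a)\gtrsim|a|^2$ on $\pm\cC$.
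\end{proof}

We record one consequence. We have $\partial_t\Par_{t,\mu}(\rho)=\frac12B(\rho,\rho)+B(\Gamma_{t,\mu}\rho-\rho,\rho)$, and the gap at $(t+\lambda,\mu)$ is non-negative. For all $\rho\in\Pr$ and small $|\lambda|$, it follows that
\begin{equation}\label{e.support}
f(t+\lambda,\mu)\ge f(t,\mu)+\frac\lambda2B(\rho,\rho)-C\gap_{t,\mu}(\rho)-C\lambda^2.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{p.line}]
For $\rho\in\Pr$, let $d:=\rho-\nu$, $e_r:=\Gamma_r\rho-\rho$ and $E_r:=\Par_r(\rho)-\Par_r(\nu)$. Then $\partial_rE_r=\frac t2B(d,d)+tB(e_r,d)$ and $|e_{r'}-e_r|\lesssim|r'-r||d|$. Hence
\begin{equation}\label{e.expansion}
E_{r'}=E_r+(r'-r)\frac t2B(d,d)+\BigO\big(|e_r|^2+(r'-r)^2|d|^2\big).
\end{equation}
\step{1: maximality along the line}
The function $w(r):=f_r-\Par_r(\nu)$ is continuous and non-negative, and $w(1)=0$. Let $\rho$ be a maximizer at $r$. By \eqref{e.gap} with the roles of $\rho$ and $\nu$ exchanged, $B(d,d)\ge-Cw(r)$. For $r'>r$, the inequality $\gap_{r'}(\rho)\ge0$ and \eqref{e.expansion} then give
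\[
w(r')\ge w(r)-C(r'-r)w(r)-C(r'-r)^2.
\]
So $e^{Cr}w(r)$ is non-decreasing, and $w$ vanishes identically.
\step{2: propagation of the gap}
We now know that $\gap_r(\rho)=-E_r+C_*|e_r|^2$. By \eqref{e.gap} and \eqref{e.expansion}, there is $\epsilon\in(0,1)$ such that for $0\le r'-r\le\epsilon$,
\[
\gap_{r'}(\rho)+(r'-r)|d|^2\lesssim\gap_r(\rho).
\]
The choice $r'=\min(1,r+\epsilon)$ proves the first bound in \eqref{e.coercive}. It also reduces the second bound to the case $r=1$.
\step{3: regular times}
Suppose first that $\nu\ne\delta_m$. Add \eqref{e.support} for $(\lambda,\rho)$ and for $(-\lambda,\nu)$, and use \eqref{e.regular}. For all small $|\lambda|$, we get
\[
\lambda B(\rho+\nu,d)\lesssim\gap_1(\rho)+\lambda^2.
\]
Taking for $\lambda$ a small multiple of $B(\rho+\nu,d)$ gives $B(\rho+\nu,d)^2\lesssim\gap_1(\rho)$. Since $\iota(\nu)>0$, Lemma~\ref{l.cone}(c) gives $|d|\lesssim|B(\rho+\nu,d)|+\dist(d,\pm\cC)$. We conclude with \eqref{e.dist}.

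Suppose now that $\nu=\delta_m$. Then $\iota(\delta_m)=0$, so adding a multiple of $\delta_m$ to $\mu$ changes neither $\Gamma$ nor the gap. Since $t\ne t_c(\mu)$, the measure $\delta_m$ is also a maximizer at some time $t'>t$. Its characteristic line from $(t',\mu)$ passes through $(t,\mu+(t'-t)\delta_m)$. The first bound in \eqref{e.coercive} at this point is what we need.
\end{proof}

\section{Finite-size corrections}\label{s.corrections}

In this section we prove the three theorems. We follow the characteristic line of a maximizer while changing the number of nodes, and we average over a window of parameters of width $N^{-1/2}$. Since $\overline F_N(0,\mu)=\psi(\mu)=f(0,\mu)$, we assume that $t>0$. We may also assume that $N$ is large.

Fix a maximizer $\nu$ at $(t,\mu)$. Let $(Z_1,Z_2)$ be a bounded random vector with $Z_2\ge0$, whose law does not depend on $N$, and write $\E_Z$ for its expectation. For $r\in[0,1]$, set
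\[
t':=t+\frac{Z_1}{\sqrt N},\qquad\mu':=\mu+\frac{Z_2}{\sqrt N}P^*,\qquad(s,h):=\big(rt',\,\mu'+(1-r)t'\nu\big),
\]
and
\[
D_n(r):=\E_Z\big[\Phi_n(s,h)-n\Par_{s,h}(\nu)\big].
\]
Note that $D_n(0)=0$. Let $\rho$, $q$ and $\cE$ refer to the cavity system for $(n,s,h)$. We define three functions of $(n,r)$:
\[
\mathsf d:=\big(\E_Z\E|\rho-\nu|^2\big)^{1/2},\qquad\mathsf g:=\E_Z\E\gap_r(\rho),\qquad\mathsf e:=\E_Z\cE+\frac{\mathsf d}{\sqrt N}.
\]
Constants may now depend on the law of $Z$, and on the constants in the relation $n\asymp N$.

\begin{lemma}\label{l.interpolation}
For $n\asymp N$, we have
\begin{equation}\label{e.dn}
D_{n+1}(r)-D_n(r)=-\mathsf g+\BigO(\mathsf e).
\end{equation}
Moreover, there is a constant $K$ such that, with $n_\pm(r):=Ne^{\pm K(1-r)}$,
\begin{equation}\label{e.two.sided}
-\int_0^1n_+\,(C\mathsf e-\mathsf g)(\lfloor n_+\rfloor,r)\ud r\ \le\ D_N(1)\ \le\ \int_0^1n_-\,(C\mathsf e-\mathsf g)(\lfloor n_-\rfloor,r)\ud r.
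\end{equation}
\end{lemma}

\begin{proof}
Let $d:=\rho-\nu$. The point $(s,h)$ is within $\BigO(N^{-1/2})$ of the point $r$ of the characteristic line. Integrating \eqref{e.basic} between $\nu$ and $\rho$ gives
\[
\Par_{s,h}(\rho)-\Par_{s,h}(\nu)=\Par_r(\rho)-\Par_r(\nu)+\BigO(|d|/\sqrt N).
\]
By \eqref{e.cav3}, $\E|\Gamma_r\rho-\rho|^2\lesssim\cE+1/N\lesssim\cE$. Since $\Par_r(\nu)=f_r$ by Proposition~\ref{p.line}, the identity \eqref{e.dn} follows from \eqref{e.cav1}.

Next, $\Par_{s,h}(\nu)=\psi(\mu'+t'\nu)-\frac{rt'}2B(\nu,\nu)$. For $n'\in\{n,n+1\}$, \eqref{e.cav2} therefore gives
\[
\frac1{n'}\partial_rD_{n'}(r)=\E_Z\Big[\frac{t'}2\E B(d,d)\Big]+\BigO(\mathsf e).
\]
Extend $D_n$ to real $n$ by linear interpolation. Outside a finite set of values of $r$,
\begin{equation}\label{e.total}
\frac{\mathrm d}{\mathrm dr}D_{n_\pm(r)}(r)=n_\pm(r)\Big(\E_Z\Big[\frac{t'}2\E B(d,d)\Big]\pm K\mathsf g+\BigO(\mathsf e)\Big).
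\end{equation}
By \eqref{e.gap}, the first term in the parentheses is at least $-C\mathsf g$, with a constant that does not depend on the range of $n$. Choosing $K\ge C+1$ and integrating \eqref{e.total} with the upper sign gives the lower bound.

For the upper bound we need in addition that $t$ is regular. Then \eqref{e.coercive} shows that the same term is at most $C\mathsf g$, and we integrate \eqref{e.total} with the lower sign.
\end{proof}

We stress the scope of \eqref{e.two.sided}. \emph{The lower bound holds at all points, with constants that are uniform over $t+\mu[-1,1]\le M$. The upper bound is asserted only for regular $t$, with $K$ and $C$ depending on $(t,\mu)$.}

It remains to estimate $\mathsf e$. Let $\chi$ be smooth and compactly supported, with $\int\chi^2=1$. We use two kinds of windows.
\begin{enumerate}[label=\textbf{W\arabic*},nosep]
\item\label{W1} The variable $Z_1$ is constant, and $Z_2$ has density $\chi^2$, with support in $(0,+\infty)$.
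\item\label{W2} We have $Z_2=0$, and $Z_1$ has the even density $\chi^2$.
\end{enumerate}
Let $\partial_\lambda q$ be the derivative of $q$ with respect to $\lambda:=Z_i/\sqrt N$, where $Z_i$ is the random coordinate. Set $q_\nu:=\int(x-m)^2\ud\nu$, so that $|q-q_\nu|\lesssim\E|\rho-\nu|$. Integration by parts and the Cauchy--Schwarz inequality give
\begin{equation}\label{e.window}
\frac1N\E_Z\partial_\lambda q=-\frac2{\sqrt N}\int(q-q_\nu)\chi\chi'\lesssim\frac{\mathsf d}{\sqrt N}.
\end{equation}
For \ref{W1}, Lemma~\ref{l.side} with $\eta=P^*$ thus yields, for $n\asymp N$,
\begin{equation}\label{e.W1}
\mathsf e\lesssim\frac1N+\frac{\mathsf d}{\sqrt N}+\E_Z\frac q{N\iota(h)},\qquad\text{where}\quad\iota(h)\gtrsim\frac1{\sqrt N}+(1-r)t'\iota(\nu).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t.uniform}]
Use \ref{W1} with $Z_1=0$. By \eqref{e.W1}, $\mathsf e\lesssim N^{-1/2}$ uniformly. Let $R_n:=\Phi_n(t,\mu)-nf(t,\mu)$. By Lipschitz continuity, $D_n(1)=R_n+\BigO(\sqrt N)$ for $n\le N$. Since $\mathsf g\ge0$, the lower bound in \eqref{e.two.sided} gives $R_N\ge-C\sqrt N$.

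Summing \eqref{e.dn} at $r=1$ over $\lceil N/2\rceil\le n<N$ gives $R_N\le R_{\lceil N/2\rceil}+C\sqrt N$. Iterating this inequality gives $R_N\le C\sqrt N$.
\end{proof}

From now on, constants may depend on $(t,\mu,\nu)$. If $\nu=\delta_m$, then $\E_Zq\lesssim\mathsf d$. If $\nu\ne\delta_m$, then $\iota(\nu)>0$. So for \ref{W1}, the bound \eqref{e.W1} implies
\begin{equation}\label{e.W1.bis}
\mathsf e\lesssim\frac1N+\frac{\mathsf d}{\sqrt N}+\mathbf 1_{\nu\ne\delta_m}\min\Big(\frac1{\sqrt N},\frac1{N(1-r)}\Big).
\end{equation}
The last term would cost a factor $\log N$ in Theorem~\ref{t.regular}. We avoid this loss by using the edges.

\begin{lemma}\label{l.W2}
Suppose that $\nu\ne\delta_m$ is the only maximizer at $(t,\mu)$. For \ref{W2} and $n\asymp N$,
\[
\mathsf e\lesssim\frac1N+\frac{\mathsf d}{\sqrt N}+e^{-N(1-r)/C}.
\]
\end{lemma}

\begin{proof}
By \eqref{e.window}, it suffices to show that $\cE\lesssim N^{-1}(1+\partial_\lambda q)+e^{-N(1-r)/C}$. We have $\partial_\lambda q\asymp r\partial_tq+(1-r)\partial_\nu q$, and both terms are non-negative. For any fixed $r_0<1$, Lemma~\ref{l.side} with $\eta=\nu$ covers the range $r\le r_0$.

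For $r\ge r_0$, we check the hypothesis of Lemma~\ref{l.edges} with a fixed $\kappa>0$ and with $\epsilon\lesssim1/n+e^{-n\iota(h)/C}$. In the rest of this proof, $n$ is the number of nodes of the cavity system.
\step{1: informative degrees or side information}
If $b+\Delta m\ne0$, take $z:=(1,\dots,1)$ and $\hat\zeta:=m$. Assume henceforth that $b+\Delta m=0$. Then $\Delta\ne0$, and $Q(x,y)=c_0+\Delta(x-m)(y-m)$ with $c_0:=Q(m,m)$. Setting $\hat\zeta:=m\bar z+\hat\omega$, we need a vector $z$ and an estimator $\hat\omega$ of
\[
\omega:=\frac1n\sum_iz_i(\sigma_i^*-m)
\]
such that $|\hat\omega|\gtrsim1$ and $\E(\omega-\hat\omega)^2\le\epsilon$.

If $\iota(\mu)>0$, let $z_i$ be the posterior mean of $\sigma_i^*$ given the side information at $i$ only, and let $\hat\omega:=\E\omega$. Then $\omega$ is an average of independent bounded terms. Its mean is the variance of $T(h)$, which is at least the positive variance of $T(\mu)$.

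We are left with the case $\iota(\mu)=0$. Then $\mu$ is a multiple of $\delta_m$, and $\delta_m$ is a fixed point but not a maximizer. This means that $f(t,0)>\frac t2g(c_0)$. By continuity, the same inequality holds at some $t_0<t$. Let $t_1:=(t-t_0)/4$. If $r_0$ is close to $1$ and $N$ is large, we can extract from the edges three conditionally independent families, with masses $t_0/n$, $t_1/n$ and $t_1/n$ per pair. We reserve the third family for Lemma~\ref{l.edges}.
\step{2: a vector correlated with the labels}
Let $\sigma$ be a sample from the posterior given the first family, and let $z:=(\sigma-m)/2$. Let $L(\sigma)$ be the likelihood ratio of this family, given labels $\sigma$, with respect to the model with $Q\equiv c_0$. Let $\bar L$ be its average over the prior. By Theorem~\ref{t.uniform}, for some $\beta>0$ and all large $n$,
\[
\E\log\bar L=\Phi_n(t_0,0)-\frac{(n-1)t_0}2g(c_0)\ge2\beta n.
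\]
The variance of $\log\bar L$ is $\BigO(n)$. To see this, build the edges by thinning independent Poisson variables of mean $t_0\max Q/n$, one for each pair. Resampling a pair, or a label, changes $\log\bar L$ by a quantity whose second moment is $\BigO(1/n)$, or $\BigO(1)$, respectively. The Efron--Stein inequality gives the claim.

The Poisson exponential formula gives, for each fixed $\sigma$,
\[
\E[L(\sigma)\mid\sigma^*]=\exp\Big(\frac{t_0}{nc_0}\sum_{i<j}\big(Q(\sigma_i,\sigma_j)-c_0\big)\big(Q(\sigma^*_i,\sigma^*_j)-c_0\big)\Big)\le e^{Cn\omega^2}.
\]
The posterior has density $L/\bar L$ with respect to the prior. For a small constant $\omega_0>0$, it follows that
\[
\P\{|\omega|<\omega_0\}\le\P\{\bar L\le e^{\beta n}\}+e^{-\beta n+Cn\omega_0^2}\lesssim1/n.
\]
\step{3: estimating the overlap}
We condition on $(\sigma^*,z)$, on the event $|\omega|\ge\omega_0$. With $\Pi_2$ the second family, the statistic
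\[
\frac2{t_1\Delta n}\Big(\sum_{\{i,j\}\in\Pi_2}z_iz_j-\frac{t_1c_0}n\sum_{i<j}z_iz_j\Big)
\]
has mean $\omega^2+\BigO(1/n)$ and variance $\BigO(1/n)$. We project it on $[\omega_0^2,4]$ and take the square root. This defines $|\hat\omega|$, and it estimates $|\omega|$ with mean square error $\BigO(1/n)$. We give $\hat\omega$ the sign of
\[
\sum_{(i,y)\in\Pi}z_i(b+\Delta y)-c_0\sum_iz_i\int(b+\Delta y)\ud h(y),
\]
breaking ties arbitrarily. This Poisson sum has bounded jumps, mean $n\omega\iota(h)$ and variance $\BigO(n\iota(h))$. By Bernstein's inequality, the sign is wrong with probability at most $e^{-n\iota(h)/C}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.regular}]
By Lemma~\ref{l.regularity} and Theorem~\ref{t.uniform}, the function $f(\cdot,\mu)$ is convex, so \eqref{e.regular} holds almost everywhere. Let $t$ be regular. By \eqref{e.coercive}, the maximizer $\nu$ is unique and $\mathsf g\gtrsim\mathsf d^2$.

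If $\nu=\delta_m$, we use \ref{W1} with $Z_1=0$, together with \eqref{e.W1.bis}. Otherwise we use \ref{W2} and Lemma~\ref{l.W2}. In both cases, Young's inequality gives
\[
C\mathsf e-\mathsf g\lesssim N^{-1}+e^{-N(1-r)/C}.
\]
By \eqref{e.two.sided}, it follows that $D_N(1)=\BigO(1)$. The same is true when $Z$ is replaced by $2Z$.

It remains to remove the average. Write $\varphi(\lambda)$ for $\Phi_N(t',\mu')$ as a function of $\lambda=Z_i/\sqrt N$. By \eqref{e.basic}, $\Par_{t',\mu'}(\nu)=f(t,\mu)+\lambda v+\BigO(\lambda^2)$, where $v=B(\delta_m,P^*)$ in the first case and $v=\frac12B(\nu,\nu)$ in the second. Hence
\[
\E_Z\varphi(j\lambda)=Nf(t,\mu)+jNv\,\E_Z\lambda+\BigO(1),\qquad j\in\{1,2\}.
\]
By convexity, $\varphi(0)\ge\E_Z[2\varphi(\lambda)-\varphi(2\lambda)]=Nf(t,\mu)+\BigO(1)$.

The converse bound follows from $\varphi(0)\le\E_Z[\varphi(\lambda)-Nv\lambda]$. In the second case, this inequality holds because $\varphi$ is convex and $\lambda$ is centered. In the first case, it holds because $\varphi'\ge Nv$, by \eqref{e.dPhi} and Jensen's inequality.
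\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.kink}]
Let $\nu$ be any maximizer at $(t,\mu)$, and fix $z\in\R$ and $\epsilon>0$. Use \ref{W1} with $Z_1=z$ and $Z_2\le\epsilon$. By \eqref{e.coercive}, $\mathsf g\gtrsim(1-r)\mathsf d^2$. Together with \eqref{e.W1.bis}, this gives
\[
C\mathsf e-\mathsf g\lesssim\min\Big(\frac1{\sqrt N},\frac1{N(1-r)}\Big).
\]
The lower bound in \eqref{e.two.sided} yields $D_N(1)\ge-C_{z,\epsilon}\log N$. Removing the extra side information costs at most $C\epsilon\sqrt N$, with $C$ independent of $\epsilon$. As $\epsilon$ is arbitrary,
\begin{equation}\label{e.branch}
\overline F_N\Big(t+\frac z{\sqrt N},\mu\Big)\ge f(t,\mu)+\frac z{2\sqrt N}B(\nu,\nu)-o(N^{-1/2}).
\end{equation}
By \eqref{e.support}, the number $\frac12B(\nu,\nu)$ is a subgradient of $f(\cdot,\mu)$ at any positive time at which $\nu$ is a maximizer. Taking limits of maximizers from the right and from the left of $t$, we find maximizers $\nu_\pm$ at $(t,\mu)$ that realize the two one-sided derivatives. Let $\beta>0$ be the difference of these derivatives.

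Apply \eqref{e.branch} to $(z,\nu_+)$ and to $(-z,\nu_-)$, and use \eqref{e.rounding}. We obtain
\[
2\sqrt N\big(\overline F_N(t,\mu)-f(t,\mu)\big)\ge\beta z-Cz^2-o(1),
\]
where $C$ does not depend on $z$. It suffices to choose $z>0$ small.
\end{proof}

\section{A first-order transition}\label{s.example}

In this section we show that the hypothesis of Theorem~\ref{t.kink} can be met. The mechanism is a known one: for very unbalanced communities, reconstruction becomes possible below the Kesten--Stigum threshold \cite{NN}. In our example, this threshold is $t=16$.

\begin{proof}[Proof of Proposition~\ref{p.example}]
We have $\iota(\delta_m)=0$, so $\delta_m$ is a fixed point at every time, and $\Par_{t,0}(\delta_m)=-t/2$. For small $t$, the map $\Gamma_{t,0}$ is a contraction, so $t_c:=t_c(0)$ is positive.

The mutual information is at most $N$ times the entropy $\mathsf H(p)$ of a label. By Lemma~\ref{l.models} and Theorem~\ref{t.uniform}, and since $g\ge-1$,
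\[
f(t,0)+\frac t2\ge\frac t2\big(B(P^*,P^*)+1\big)-\mathsf H(p)\ge\frac{tp^2}2\Big(g\Big(1+\frac{1-p}{4p}\Big)+1\Big)-\mathsf H(p).
\]
The right side increases with $t$. At $t=9$, it is equivalent to $\frac18p\log(1/p)$ as $p\to0$. Hence $t_c\le9$ for small $p$.

By continuity, $\delta_m$ is a maximizer at $t_c$. Take maximizers $\nu_k\ne\delta_m$ at times $t_k\searrow t_c$ that converge to a maximizer $\nu$ at $t_c$. Suppose that $\nu=\delta_m$. We apply \eqref{e.iterate} with $v=1$ to the fixed points $\nu_k$ and $\delta_m$, and divide by $\ell(\nu_k-\delta_m)>0$. Using Lemma~\ref{l.cone}(a) and letting $k\to+\infty$, we get for every $j$ that
\[
1\le C_0\,t_c^j\,\cL_{\delta_m}^j1(m)=C_0(t_c/16)^j.
\]
Here we used $\tau_m(m)=m$, $Q(m,m)=1$ and $\gamma(1-m^2)=1/4$. This is impossible, so $\nu\ne\delta_m$.

By Lemma~\ref{l.cone}(c), $B(\nu,\nu)-B(\delta_m,\delta_m)=B(\nu+\delta_m,\nu-\delta_m)>0$. In view of \eqref{e.support}, the function $f(\cdot,0)$ has two distinct subgradients at $t_c$.
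\end{proof}

\end{document}
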